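# Learnable structure is modular: exact sample complexity of Gaussian structure learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Which dependencies among $p$ variables can be learned from on the order of $\log p$ samples? We answer this question for every Gaussian distribution with eigenvalues bounded away from zero and infinity, sparse or dense. For a learner with no prior knowledge of the variable labels, the learnable part of the covariance matrix is always block-diagonal. Its blocks minimize a total correlation plus a description length. Inside them the covariance can be recovered, and between them no estimator improves on zero. The lower bound holds even if the matrix is known up to relabeling, and for approximately modular models a polynomial-time algorithm matches it without that knowledge. We also find the mutual information between model and data for every sparse prior. As a consequence, the classical Fano bound, optimized over ensembles, gives the exact threshold for recovering almost all edges in every class of well-conditioned, bounded-degree Gaussian graphical models.

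## 1 Introduction

In genomics, neuroimaging and finance, variables far outnumber samples, so any method for inferring dependencies must give up part of the structure. Graphical LASSO [2] gives up weak conditional dependencies. Ver Steeg, Harutyunyan, Moyer and Galstyan [1] instead favor *modular* models, whose covariance matrices are block-diagonal. This bias gave the best held-out likelihood on many undersampled datasets that had no reason to be exactly modular. They also evaluated a Fano bound of Wang, Wainwright and Ramchandran [3] and found that it decreases as modules grow. They read this as a hint, short of proof, of a blessing of dimensionality. Two questions lie behind these findings. What part of an arbitrary structure can be learned from a given number of samples? And when is the Fano bound the true answer?

In this work we answer both questions for Gaussian models with bounded spectrum, up to $o(p)$ errors. With $n$ samples, the learnable structure is the partition $\mathcal P$ of the variables that minimizes

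$$(p-|\mathcal P|)\log p+n\,TC_{\mathcal P},$$

where $TC_{\mathcal P}$ is the total correlation between the blocks. The true covariance need not be sparse or have any block structure. Modularity is a consequence of having few samples.

We derive this by showing that what the data reveal splits into two parts. One is a substructure that an independent dataset would reveal as well. Given that substructure, every sample carries as much information as the bound of [3] allows. The same argument determines the minimax sample complexity, including its constant, of any bounded-degree class with a fixed minimum edge strength. Finally, we give a polynomial-time estimator and show that the bound in [1] is a sharp threshold for every fixed module size.

## 2 Learnable structure

**Notation.** Fix $\kappa\ge1$, and let $\mathcal M$ be the set of symmetric $p\times p$ matrices with eigenvalues in $[1/\kappa,\kappa]$. The data $Y^n=(Y_1,\dots,Y_n)$ are independent copies of $X\sim\mathcal N(0,\Sigma)$, with $\Sigma\in\mathcal M$. We write $H$ for entropy, $h$ for differential entropy and $\|\cdot\|$ for the Frobenius norm. Constants $C$ depend only on $\kappa$ unless stated otherwise. The excess negative test log-likelihood of an estimate $S$ is

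$$D(\Sigma\|S)=\tfrac12\big(\operatorname{tr}S^{-1}\Sigma-p-\log\det S^{-1}\Sigma\big).$$

For a partition $\mathcal P$, the matrix $\Sigma_{\mathcal P}$ is $\Sigma$ with the entries between blocks set to zero. The total correlation between blocks is

$$TC_{\mathcal P}=\sum_{B\in\mathcal P}h(X_B)-h(X)=D(\Sigma\|\Sigma_{\mathcal P}).$$

**Definition 2.1.** An *optimal partition* $\mathcal P_n$ is any minimizer of $\Psi_n(\mathcal P)=(p-|\mathcal P|)\log p+n\,TC_{\mathcal P}$. We write $i\sim j$ if $i$ and $j$ lie in the same block of $\mathcal P_n$.

These partitions are known as info-clusterings [6]. They are described by the *shared information*

$$SI(B)=\min_{\mathcal C}\frac{TC_{\mathcal C}(X_B)}{|\mathcal C|-1},$$

where $\mathcal C$ ranges over partitions of $B$ into at least two parts.

**Proposition 2.1** (see [6]). For $i\ne j$, let $n_{ij}=\log p\,/\max_{B\ni i,j}SI(B)$. Then $i\sim j$ if $n>n_{ij}$, and $i\not\sim j$ if $n<n_{ij}$.

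A short proof is included in Sec. A.3. Call an estimator *equivariant* if relabeling the variables relabels its output in the same way, in distribution. Graphical LASSO and the method of [1] are examples. An equivariant estimator may even be designed for one particular matrix $\Sigma$. It only lacks prior knowledge of which variable is which.

**Theorem 2.1.** Fix $c>0$ and $\alpha\in(0,1)$, and let $n=\lceil c\log p\rceil$. The following hold as $p\to\infty$, uniformly over all $\Sigma\in\mathcal M$.

(a) Every equivariant estimator that uses at most $(1-\alpha)n$ samples satisfies

$$\mathbb E D(\Sigma\|\hat\Sigma)\ge TC_{\mathcal P_n}-o(p),\qquad \mathbb E\sum_{i\not\sim j}(\hat\Sigma_{ij}-\Sigma_{ij})^2\ge\sum_{i\not\sim j}\Sigma_{ij}^2-o(p).$$

(b) An equivariant estimator that knows $\Sigma$ up to relabeling and uses at most $(1+\alpha)n$ samples attains

$$\mathbb E D(\Sigma\|\hat\Sigma)\le TC_{\mathcal P_n}+o(p),\qquad \mathbb E\sum_{i\sim j}(\hat\Sigma_{ij}-\Sigma_{ij})^2=o(p).$$

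(c) If the variables are relabeled by a uniformly random permutation $\sigma$, then

$$I(\sigma;Y^n)=\Psi_n(\mathcal P_n)+o(p\log p).$$

The proof is in Sec. A.4. Up to a total squared error of $o(p)$, each entry $\Sigma_{ij}$ passes from unlearnable to learned at $n_{ij}$ samples. Blocks can have any size, up to the whole set of variables. Some spectral assumption is necessary: if all correlations equal $1/2$, then $I(\sigma;Y^n)=0$, while $\Psi_n(\mathcal P_n)$ has order $p\log p$.

Next we allow the shape of the model to be unknown too. Let $\theta$ be any finite-valued random parameter, with $\Sigma=\Sigma(\theta)\in\mathcal M$. *Side information* means a finite-valued $U$ that is independent of the data given $\theta$. For any observation $W$, the Bayes risk is

$$R(W)=\min_{S(\cdot)}\mathbb E D(\Sigma\|S(W))=\tfrac12\mathbb E\log\det\mathbb E[\Sigma|W]-\tfrac12\mathbb E\log\det\Sigma .$$

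**Theorem 2.2.** Let $\delta=\frac1p\mathbb E\sum_{i,j}\min(\Sigma_{ij}^2,1/n)$. For all $n$, all $p$ and every prior,

$$0\le\inf_U\big\{I(\theta;U)+nR(U)\big\}-I(\theta;Y^n)\le C\delta^{1/10}np,$$

where the infimum is over side information.

The proof is in Sec. A.5. The error is $o(np)$ if $\Sigma$ has $o(n)$ nonzero entries per row. The same is true if $\Sigma^{-1}$ has bounded degree and $n\to\infty$.

For graph recovery, fix $d$ and $\lambda>0$. Let $\mathcal G_p\subset\mathcal M$ be any class in which each $\Sigma^{-1}$ has at most $d$ nonzero off-diagonal entries per row, all of magnitude at least $\lambda$. These entries form the graph $G$. An *ensemble* is a list $\Sigma_1,\dots,\Sigma_M\in\mathcal G_p$ with distinct graphs. With $\bar\Sigma$ its average, set

$$F=\log\det\bar\Sigma-\frac1M\sum_{a=1}^M\log\det\Sigma_a .$$

The lower bounds of [1, 3] say that about $2\log M/F$ samples are necessary. Take the best such bound over large ensembles, with $\sup\emptyset=0$:

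$$N_p(\epsilon)=\sup\Big\{\frac{2\log M}{F}:\ \log M\ge\epsilon p\log p\Big\},\qquad c^*=\lim_{\epsilon\downarrow0}\limsup_{p\to\infty}\frac{N_p(\epsilon)}{\log p}.$$

**Theorem 2.3.** Let $n=\lceil c\log p\rceil$ with $c>0$. If $c>c^*$, there are estimators with $\sup_{\mathcal G_p}\mathbb E|\hat G\triangle G|=o(p)$. If $c<c^*$, there are none.

The proof is in Sec. A.6. Whenever such a class cannot be learned, a single comparison of log-determinants certifies it, with no loss in the constant.

## 3 Module screening

The estimator in Thm. 2.1(b) is an oracle. When $\Sigma$ is close to having small blocks, it can be replaced by the following procedure.

> **Algorithm 1.** Parameters: $n,\alpha,\kappa$ and a block size $K$. Set $\gamma=(\log p)/n$.
>
> 1. Compute the sample covariance $\hat S$ of $n_1=\lceil(1+3\alpha)n\rceil$ samples.
> 2. Accept each set $B$ with $2\le|B|\le K$ whose shared information under $\mathcal N(0,\hat S)$ is at least $\gamma/(1+2\alpha)$. Let $\hat E$ contain the diagonal and all pairs inside accepted sets.
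> 3. Compute the sample covariance $\hat S'$ of $n_2=\lceil\alpha n\rceil$ further samples.
> 4. Let $\hat\Omega$ minimize $\operatorname{tr}\Omega\hat S'-\log\det\Omega$ over $\Omega\in\mathcal M$ supported on $\hat E$. Return $\hat\Sigma=\hat\Omega^{-1}$.

Step 2 examines $O(p^K)$ sets and step 4 is a convex program, so the running time is polynomial for fixed $K$.

**Theorem 3.1.** Fix $c>0$, $\alpha\in(0,1)$ and $K$, and let $n=\lceil c\log p\rceil$. Suppose $\Sigma\in\mathcal M$ and $\|\Sigma-\Sigma_{\mathcal Q}\|^2\le\epsilon p$ for some partition $\mathcal Q$ into blocks of size at most $K$. Then Algorithm 1 satisfies

$$\mathbb E D(\Sigma\|\hat\Sigma)\le TC_{\mathcal P_n}+C\epsilon p/\alpha+o(p).$$

The proof is in Sec. A.7. The hypothesis holds for every $\epsilon>0$, with $K$ independent of $p$, for graphical models on bounded-degree planar graphs [21] and on lattices. Such graphs break into bounded pieces after deleting $\epsilon'p$ edges, for any $\epsilon'>0$. With $\Omega=\Sigma^{-1}$, we then have $\|\Sigma-\Sigma_{\mathcal Q}\|\le\|\Sigma-(\Omega_{\mathcal Q})^{-1}\|\le\kappa^2\|\Omega-\Omega_{\mathcal Q}\|\le C\sqrt{\epsilon'p}$. On each such model, the algorithm therefore comes arbitrarily close to the best equivariant estimator.

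## 4 Examples

### 4.1 Blessing of dimensionality

Consider the model of [1] with $m$ independent latent factors. Each has $L\ge2$ children with signal-to-noise ratio $s$. Fix $L$ and $s$, and let $m\to\infty$.

Any $k$ siblings have total correlation $\varphi(k)=\frac12[k\log(1+s)-\log(1+sk)]$. This function is strictly convex and $\varphi(1)=0$, so $\varphi(k)/(k-1)$ is strictly increasing. Splitting $k$ siblings into parts of sizes $k_1,\dots,k_r$ gives total correlation

$$\varphi(k)-\sum_a\varphi(k_a)\ge(r-1)\frac{\varphi(k)}{k-1},$$

with equality for singletons. Their shared information is therefore $\varphi(k)/(k-1)$. A set meeting two modules has shared information zero. For siblings, this gives

$$n_{ij}=(1+o(1))\,\frac{2(L-1)\log m}{L\log(1+s)-\log(1+sL)} .$$

To first order, this is the lower bound of [1, Thm. C.1] with vanishing error probability. By Thm. 2.1, any fixed factor above it allows squared error $o(p)$, and thresholding then recovers all but $o(m)$ modules. At any fixed factor below it, no equivariant estimate of the correlations improves on zero by more than $o(p)$.

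The threshold strictly decreases as variables are added to each factor. For $s=0.1$, the value used in [1]:

| $L$ | 2 | 4 | 16 | 64 | limit |
|---|---|---|---|---|---|
| $n_{ij}/\log m$ | 241 | 134 | 52.7 | 30.7 | 21.0 |

### 4.2 A dense covariance matrix

Let $\Sigma=I+\beta W$ with $0<\beta<1$, where $W$ is a normalized symmetric conference matrix. Thus $W^2=I$, the diagonal of $W$ is zero, and its other entries are $\pm(p-1)^{-1/2}$. Every bounded set of variables is asymptotically independent. Nevertheless, the total correlation of $X$ is $tp$, where $t=-\frac14\log(1-\beta^2)$.

A principal submatrix of $W$ has trace zero and spectrum in $[-1,1]$. By convexity, the total correlation within a block $B$ is at most $t|B|$. By (1) below, it is also $O(|B|^2/p)$. Using the second bound when $|B|\le\sqrt p$ gives $TC_{\mathcal P}\ge t|\mathcal P|-O(\sqrt p)$. Hence

$$\Psi_n(\mathcal P)\ge p\log p+\big(n-t^{-1}\log p\big)TC_{\mathcal P}-o(p\log p).$$

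Comparison with the two trivial partitions shows that the oracle risk drops from $tp-o(p)$ to $o(p)$ at $n=(\log p)/t$.

## 5 Related work

Sample complexity bounds for graphical model selection [3, 4], including those for approximate recovery [5], generally leave gaps of at least a constant factor. Han, Rigollet and Stepaniants [11] find worst-case rates for aligning covariance matrices. The upper bound on mutual information in Thm. 2.2 is the classical two-part code bound. General theory relates such bounds to statistical risk up to constants [14, 15]. The contribution here is the matching lower bound.

Shared information arose in secret key agreement [7]. The associated partitions are due to Narayanan [8], and Chan et al. [6] proposed them for clustering.

The closest result to Thm. 2.1 is that of Wang and Hu [9], which extends database alignment [10]. They consider independent, identically distributed objects seen in a fixed number of shuffled views, and show that the info-clusters determine which views can be matched. Their thresholds include the multipartite counterpart of Sec. 4.1, and step 2 of Algorithm 1 is a plug-in analogue of their partition test. They also study exact recovery and more general feature laws, which we do not. Their arguments use the independence of the objects, whereas Thm. 2.1 assumes no independent or repeated pieces.

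Recovery curves and thresholds are also known for broad families of planted subgraphs [12, 13]. There, different edges are observed with independent noise, which is not true of a sample covariance matrix.

Our proofs use the HSI inequality [17], Talagrand's inequality [18], and the Wasserstein continuity argument of Polyanskiy and Wu [19]. The stopping rule is an energy increment, as in regularity lemmas [20]. Passing from information to risk follows the area arguments used for all-or-nothing transitions [16].

## 6 Conclusion

With logarithmically many samples and no knowledge of the labels, the learnable part of a well-conditioned Gaussian model is a collection of modules selected by total correlation. For bounded-degree classes, Fano's bound gives the exact sample complexity. The results tolerate $o(p)$ errors, so they do not address exact recovery. They also leave open non-Gaussian data, latent factors of unbounded strength, and whether the thresholds can be reached in nearly linear time.

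---

# Supplementary material

## A Proofs

### A.1 Information and risk

The set $\mathcal M$ is convex, and it is closed under inversion and under $\Sigma\mapsto\Sigma_{\mathcal P}$. Each row of a matrix in $\mathcal M$ has Euclidean norm at most $\kappa$. The loss $D$ is the Bregman divergence of $-\frac12\log\det$, and its gradient in $S$ is $\frac12S^{-1}(S-\Sigma)S^{-1}$. Therefore, on $\mathcal M$,

$$\frac{\|\Sigma-S\|^2}{4\kappa^2}\le D(\Sigma\|S)\le\frac{\kappa^2\|\Sigma-S\|^2}{4},\qquad |D(\Sigma\|S)-D(\Sigma\|S')|\le C\sqrt p\,\|S-S'\|. \tag{1}$$

Direct computation gives

$$D(\Sigma\|S_{\mathcal P})=TC_{\mathcal P}+D(\Sigma_{\mathcal P}\|S_{\mathcal P}), \tag{2}$$

$$\mathbb ED(\Sigma\|S(W))=R(W)+\mathbb ED\big(\mathbb E[\Sigma|W]\,\big\|\,S(W)\big). \tag{3}$$

By (1) and (3), $R(W)-R(W,W')$ is within constant factors of $\mathbb E\|\mathbb E[\Sigma|W,W']-\mathbb E[\Sigma|W]\|^2$.

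We use two published inequalities.

**HSI inequality** [17, Thm. 2.2]. Let $\xi$ be centered, with a smooth density $f$ relative to $\mathcal N(0,I)$. Suppose $T$ is a Stein kernel, meaning that $\mathbb E[\xi\cdot\nabla\phi(\xi)]=\mathbb E\langle T(\xi),\nabla^2\phi(\xi)\rangle$ for smooth test functions $\phi$. Put $\mathsf S^2=\mathbb E\|T(\xi)-I\|^2$ and $\mathsf J=\mathbb E|\nabla\log f(\xi)|^2$. Then

$$\mathbb E\log f(\xi)\le\tfrac12\mathsf S^2\log(1+\mathsf J/\mathsf S^2)\le\tfrac12\mathsf S\sqrt{\mathsf J}.$$

**Talagrand's inequality** [18]. If $\nu$ is Gaussian with covariance at most $\kappa I$, then $W_2^2(\mu,\nu)\le2\kappa\,KL(\mu\|\nu)$ for every $\mu$.

**Lemma A.1.** For side information $U$ and integers $0\le a<b$,

$$0\le\sum_{t=a}^{b-1}R(Y^t,U)-I(\theta;Y^b|Y^a,U)\le Cp\sqrt{b-a}.$$

*Proof.* Let $A_t=\mathbb E[\Sigma|Y^t,U]$, and let $q_t$ be the conditional law of $Y_{t+1}$ given $(Y^t,U)$. Then

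$$R(Y^t,U)-I(\theta;Y_{t+1}|Y^t,U)=\mathbb E\,KL\big(q_t\|\mathcal N(0,A_t)\big)\ge0.$$

Condition on $(Y^t,U)$ and put $\xi=A_t^{-1/2}Y_{t+1}$. Gaussian integration by parts given $\theta$, followed by averaging over $\theta$ given $\xi$, shows that $A_t^{-1/2}A_{t+1}A_t^{-1/2}$ is a Stein kernel for $\xi$. Thus

$$\mathsf S^2\le\kappa^2\,\mathbb E\big[\|A_{t+1}-A_t\|^2\,\big|\,Y^t,U\big].$$

The law of $\xi$ is a mixture of centered Gaussians with precision at most $\kappa^2I$. Hence $|\nabla\log f(x)|\le\kappa^2|x|$ and $\mathsf J\le\kappa^4p$. By the HSI inequality, the $t$-th difference is at most $C\sqrt p\,(\mathbb E\|A_{t+1}-A_t\|^2)^{1/2}$.

Since $(A_t)$ is a martingale in $\mathcal M$, we have $\sum_t\mathbb E\|A_{t+1}-A_t\|^2\le\kappa^2p$. Sum over $t$ and apply Cauchy–Schwarz. ∎

Define the *gap* of $U$ by $\Delta=I(\theta;U)+nR(U)-I(\theta;Y^n)$. Since $U$ and $Y^n$ are independent given $\theta$,

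$$I(\theta;Y^n)=I(\theta;U)-I(\theta;U|Y^n)+I(\theta;Y^n|U). \tag{4}$$

Consequently,

$$\Delta=I(\theta;U|Y^n)+\big[nR(U)-I(\theta;Y^n|U)\big]. \tag{5}$$

Both terms are nonnegative, the second by Lemma A.1.

**Lemma A.2.** Let $1\le r\le n$. Then $R(U)-R(Y^{n-r},U)\le\Delta/r$. Moreover, for some $t\in[n,n+r)$,

$$R(Y^t)-R(Y^t,U)\le(\Delta+Cp\sqrt r)/r.$$

*Proof.* Lemma A.1 and monotonicity of $R$ give $I(\theta;Y^n|U)\le(n-r)R(U)+rR(Y^{n-r},U)$. With (5), this proves the first claim.

For the second, apply Lemma A.1 with and without $U$:

$$\sum_{t=n}^{n+r-1}\big[R(Y^t)-R(Y^t,U)\big]\le I(\theta;Y^{n+r}|Y^n)-I(\theta;Y^{n+r}|Y^n,U)+Cp\sqrt r.$$

The difference of informations equals $I(U;Y^{n+r}|Y^n)$, which is at most $I(\theta;U|Y^n)\le\Delta$. ∎

### A.2 Extracting the learned structure

To bound $I(\theta;Y^n)$ from below, we must turn what the data reveal into side information. The obstacle is that anything computed from the data depends on the sampling noise. The next lemma lets us compute it from an independent dataset instead.

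**Lemma A.3.** Let $U$ be side information, and let $Y,Y'$ be datasets of size $n$ that are independent given $(\theta,U)$. Let $g$ be a finite-valued function of $(\theta,U,Y')$. If $H(g|\theta,U)\le b$ and $H(g|Y',U)\le b$, then

$$H(g|Y,U)\le2b+C\sqrt{npb}.$$

*Proof.* Given $(\theta,U,g)$, the law of $Y$ is Gaussian with covariance at most $\kappa I$. The expected divergence of the conditional law of $Y'$ from this Gaussian is $I(g;Y'|\theta,U)\le b$. By Talagrand's inequality, we can recouple $Y$ and $Y'$ so that $\mathbb E|Y-Y'|^2\le2\kappa b$. This leaves the laws of $(\theta,U,g,Y)$ and $(\theta,U,g,Y')$ unchanged.

Let $q$ and $q'$ be the densities of $Y$ and $Y'$ given $(U,g)$. They are mixtures over $\theta$ with the same weights, so convexity gives $\mathbb E\,KL(q'\|q)\le b$. The density $q$ is a mixture of centered Gaussians with precision at most $\kappa I$, so $|\nabla\log q(y)|\le\kappa|y|$. Also, $\mathbb E|Y|^2=\mathbb E|Y'|^2\le\kappa np$. Therefore

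$$\begin{aligned}h(Y|U,g)-h(Y'|U,g)&=\mathbb E[\log q(Y')-\log q(Y)]+\mathbb E\,KL(q'\|q)\\&\le\kappa\,\mathbb E\big[(|Y|+|Y'|)\,|Y-Y'|\big]+b\\&\le C\sqrt{npb}+b.\end{aligned}$$

Since $(U,Y)$ and $(U,Y')$ have the same law, the left side equals $H(g|Y,U)-H(g|Y',U)$. ∎

A *rule of cost $b$* is a finite-valued map $g(\theta,A)$ such that

$$H(g(\theta,A)|\theta)\le b\quad\text{and}\quad H(g(\theta,A)|A)\le b$$

for every random $A\in\mathcal M$ jointly distributed with $\theta$. Given a rule, take fresh datasets $Y^{(0)},Y^{(1)},\dots$ of size $n$. Let $U_0$ be constant, and define

$$A_\ell=\mathbb E[\Sigma|Y^{(\ell)},U_\ell],\qquad U_{\ell+1}=(U_\ell,g(\theta,A_\ell)).$$

Each $U_\ell$ is side information for the original data, and $R(Y^n,U_\ell)=\mathbb ED(\Sigma\|A_\ell)$.

**Lemma A.4.** If $0<\eta<1$, the rule has cost at most $C\eta^6np$, and $\ell\le\eta^{-2}$, then

$$I(\theta;Y^n)\ge I(\theta;U_\ell)+n\,\mathbb ED(\Sigma\|A_\ell)-C\eta np-Cp\sqrt n .$$

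*Proof.* The chain rule and Lemma A.3 give

$$I(\theta;U_\ell|Y^n)\le H(U_\ell|Y^n)\le C\ell\eta^3np\le C\eta np.$$

Lemma A.1 gives $I(\theta;Y^n|U_\ell)\ge nR(Y^n,U_\ell)-Cp\sqrt n$. Substitute both bounds in (4). ∎

**The entry rule.** Fix $\tau>0$ and $\eta\in(0,1)$. Call an entry *strong* if $|\Sigma_{ij}|\ge\tau$, and write $\Sigma=\Sigma^\sharp+\Sigma^\flat$ for the strong and weak parts. The entry rule records each strong entry for which $|A_{ij}|\ge\eta\tau$, together with $\Sigma_{ij}$ rounded toward zero to a multiple of $\eta\tau$.

Given $\theta$, the record is determined by a subset of at most $\kappa^2p/\tau^2$ entries. Put $Q=\kappa^2p/(\eta\tau)^2$. Given $A$, the record is determined by an integer vector with at most $Q$ coordinates and squared norm at most $Q$. There are at most $e^Q(\sum_{z\in\mathbb Z}e^{-z^2})^Q\le(2e)^Q$ such vectors. The entry rule thus has cost $Cp/(\eta\tau)^2$.

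Suppose the iteration uses a rule that includes the entry rule. Let $E_\ell$ be the symmetric set of entries recorded in $U_\ell$, and write $\Sigma_E$ for the restriction of $\Sigma$ to a set $E$ of entries. Let $N$ be obtained from $A_\ell$ by zeroing the entries in $E_\ell$ and possibly others. A strong entry outside $E_{\ell+1}$ has $|(A_\ell)_{ij}|<\eta\tau\le\eta|\Sigma_{ij}|$. It follows that

$$\langle N,\Sigma^\sharp\rangle\le\kappa\sqrt p\,\|\Sigma_{E_{\ell+1}\setminus E_\ell}\|+\kappa^2\eta p. \tag{6}$$

### A.3 Proof of Proposition 2.1

Let $\gamma=(\log p)/n$. Every nonsingleton block of $\mathcal P_n$ has shared information at least $\gamma$, since otherwise splitting it would decrease $\Psi_n$.

Conversely, suppose $SI(B)>\gamma$ and $B$ meets $r\ge2$ blocks. By data processing, merging these blocks decreases $TC_{\mathcal P_n}$ by at least $(r-1)SI(B)>(r-1)\gamma$. This would also decrease $\Psi_n$. ∎

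### A.4 Proof of Theorem 2.1

Here constants may also depend on $c$. Call the given matrix $\Sigma^0$. Let $\theta=\sigma$ be a uniform permutation, and set $\Sigma_{ij}=\Sigma^0_{\sigma(i)\sigma(j)}$. The value $\Psi^*=\min_{\mathcal P}\Psi_n(\mathcal P)$ does not depend on $\sigma$. The risk of an equivariant estimator at $\Sigma^0$ equals its average risk under this prior, and posterior means are equivariant. It therefore suffices to work with this prior.

**Step 1: a rule for weak entries.** Fix $\eta\in(0,1)$ and put $\tau=\eta^8$. Let $A_i$ and $\Sigma^\flat_i$ denote rows in this step. The *row rule* records the pair $(i,\sigma(i))$ whenever $\langle A_i,\Sigma_i^\flat\rangle\ge\eta$. Given $\sigma$, it has at most $2^p$ values.

To bound its entropy given $A$, choose an independent random set $V$ that contains each index independently with probability $\tau$. Revealing $V$ and $\sigma|_V$ costs at most $p\log2+\tau p\log p$ in entropy. Let $\Gamma=(\Sigma^0)^\flat$. From $A$ and the revealed values we can compute

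$$v_i(u)=\tau^{-1}\sum_{j\in V}A_{ij}\Gamma_{u,\sigma(j)},\qquad \mathcal L_i=\{u:v_i(u)\ge\eta/2\}.$$

The symmetric matrix $(\Sigma^0)^\sharp$ has absolute row sums at most $\kappa^2/\tau$. Hence $\|\Gamma\|_{op}\le2\kappa^2/\tau$, and the vector $v_i$ has norm at most $2\kappa^3/\tau^2$. So $|\mathcal L_i|\le16\kappa^6/(\tau^4\eta^2)$, a bound independent of $p$.

Given $(\sigma,A)$, the variable $v_i(\sigma(i))$ has mean $\langle A_i,\Sigma^\flat_i\rangle$. Its variance is at most $\tau^{-1}\sum_jA_{ij}^2\tau^2\le\kappa^2\tau$. By Chebyshev's inequality, a recorded index has $\sigma(i)\notin\mathcal L_i$ with probability at most $4\kappa^2\tau/\eta^2$.

Encode each $i$ by a flag with three values: unrecorded, recorded and in its list, or recorded and outside its list. In the second case add its position in the list, and in the third add $\sigma(i)$. The entropy of the record given $A$ is then at most

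$$C\tau\eta^{-2}p\log p+O_\eta(p).$$

Thus, for large $p$, the entry and row rules together have cost at most $C\eta^6np$.

**Step 2: the posterior mean becomes block-diagonal.** Run the iteration with both rules. Let $Z_\ell$ be the set of indices recorded in $U_\ell$ by the row rule. The quantity $\mathbb E[\|\Sigma_{E_\ell}\|^2+|Z_\ell|]$ is nondecreasing in $\ell$ and at most $(\kappa^2+1)p$. So for some deterministic $\ell\le\eta^{-2}$,

$$\mathbb E\big[\|\Sigma_{E_{\ell+1}\setminus E_\ell}\|^2+|Z_{\ell+1}\setminus Z_\ell|\big]\le C\eta^2p. \tag{7}$$

Write $A=A_\ell$. Obtain $N$ from $A$ by zeroing the entries in $E_\ell$ and the rows in $Z_\ell$. Since $N$ is a function of $(Y^{(\ell)},U_\ell)$,

$$\mathbb E\|N\|^2=\mathbb E\langle N,A\rangle=\mathbb E\langle N,\Sigma\rangle .$$

The matrix $\Sigma^\flat$ vanishes on $E_\ell$. A row outside $Z_{\ell+1}$ therefore contributes less than $\eta$ to $\langle N,\Sigma^\flat\rangle$, and

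$$\langle N,\Sigma^\flat\rangle\le\eta p+\kappa^2|Z_{\ell+1}\setminus Z_\ell|.$$

Together with (6) and (7), this gives $\mathbb E\|N\|^2\le C\eta p$.

Let $\mathcal P$ be the partition into connected components of the graph whose edges are $E_\ell$ and all pairs in $Z_\ell$. It is a function of $U_\ell$. An entry between two blocks lies outside $E_\ell$, and at least one of its indices lies outside $Z_\ell$. By symmetry of $A$, we get $\|A-A_{\mathcal P}\|^2\le2\|N\|^2$. Equations (1) and (2) now give

$$\mathbb ED(\Sigma\|A)\ge\mathbb ED(\Sigma\|A_{\mathcal P})-C\sqrt\eta\,p\ge\mathbb E\,TC_{\mathcal P}-C\sqrt\eta\,p. \tag{8}$$

**Step 3: the lower bound in (c).** Given $U_\ell$, the permutation is known on $Z_\ell$. Choose its value at one index in each block that does not meet $Z_\ell$, and extend it along the edges of $E_\ell$. Each extension has at most $\kappa^2/\tau^2$ choices, because these edges are strong entries. At most $p^{|\mathcal P|}(\kappa^2/\tau^2)^p$ permutations are therefore compatible with $U_\ell$. Since $\log p!\ge p\log p-p$,

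$$I(\sigma;U_\ell)\ge\mathbb E(p-|\mathcal P|)\log p-O_\eta(p).$$

Combining this with (8) and Lemma A.4 yields

$$I(\sigma;Y^n)\ge\mathbb E\Psi_n(\mathcal P)-(C\sqrt\eta+o(1))np\ge\Psi^*-(C\sqrt\eta+o(1))np.$$

As $\eta$ is arbitrary, $I(\sigma;Y^n)\ge\Psi^*-o(np)$.

**Step 4: the upper bound in (c).** Fix an optimal partition for $\Sigma^0$, and let $\mathcal P_n$ be its preimage under $\sigma$. Call a block *large* if its size exceeds $\Lambda=\lceil\sqrt{\log p}\rceil$. Let $U$ record the following:

- for each index, whether it lies in a large block, is the least element of a small block, or neither;
- $\sigma(i)$ for each index of the first kind, and the least element of its block for each index of the third kind;
- the entries of $\Sigma$ inside small blocks, rounded down to multiples of $1/\Lambda$.

This determines $\mathcal P_n$. There are at most $p/\Lambda$ large blocks, so

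$$H(U)\le(p-|\mathcal P_n|+p/\Lambda)\log p+O(p\Lambda\log\Lambda)=(p-|\mathcal P_n|)\log p+o(np).$$

The matrix $S=\mathbb E[\Sigma_{\mathcal P_n}|U]$ is block-diagonal, and $\|S-\Sigma_{\mathcal P_n}\|^2\le p/\Lambda$. By (1) and (2),

$$R(U)\le\mathbb ED(\Sigma\|S)=TC_{\mathcal P_n}+o(p).$$

Using $\Delta\ge0$ and Step 3, we obtain

$$\Psi^*-o(np)\le I(\sigma;Y^n)\le I(\sigma;U)+nR(U)\le\Psi^*+o(np).$$

This proves (c). It also shows that $\Delta=o(np)$ and $R(U)=TC_{\mathcal P_n}+o(p)$. By (1) and (3), the last equality implies

$$\mathbb E\|\mathbb E[\Sigma|U]-\Sigma_{\mathcal P_n}\|^2=o(p). \tag{9}$$

**Step 5: parts (a) and (b).** Apply Lemma A.2 with $r=\lfloor\alpha n\rfloor$.

For (a), give the estimator both $Y^{n-r}$ and $U$. Its risk is at least $R(Y^{n-r},U)=TC_{\mathcal P_n}+o(p)$. Let $A'=\mathbb E[\Sigma|Y^{n-r},U]$. Lemma A.2 and (9) give $\mathbb E\|A'-\Sigma_{\mathcal P_n}\|^2=o(p)$. Since $U$ determines the blocks, $A'$ minimizes the expected squared error between blocks. That minimum is

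$$\sum_{i\not\sim j}\Sigma_{ij}^2-\mathbb E\sum_{i\not\sim j}(A'_{ij})^2=\sum_{i\not\sim j}\Sigma_{ij}^2-o(p).$$

For (b), take $t$ from Lemma A.2 and let $\hat\Sigma=\mathbb E[\Sigma|Y^t]$. Then

$$R(Y^t)\le R(Y^t,U)+o(p)\le TC_{\mathcal P_n}+o(p).$$

Also, $\mathbb E\|\hat\Sigma-\mathbb E[\Sigma|Y^t,U]\|^2=o(p)$. Inside blocks, the expected squared error of $\mathbb E[\Sigma|Y^t,U]$ is at most that of $S$, which is $o(p)$. ∎

### A.5 Proof of Theorem 2.2

The left inequality is $\Delta\ge0$. For the right inequality we may assume $\delta<1$, since constant $U$ gives $nR(U)\le Cnp$.

Put $\eta=\delta^{1/10}$ and $\tau^2=\eta^{-8}/n$. The entry rule has cost $C\eta^6np$, and

$$\mathbb E\|\Sigma^\flat\|^2\le\mathbb E\sum_{i,j}\min(\Sigma_{ij}^2,\tau^2)\le\eta^{-8}\delta p=\eta^2p.$$

Run the iteration with this rule alone. As in (7), choose $\ell\le\eta^{-2}$ with $\mathbb E\|\Sigma_{E_{\ell+1}\setminus E_\ell}\|^2\le C\eta^2p$. Let $N$ be $A_\ell$ with the entries in $E_\ell$ zeroed. By (6) and Cauchy–Schwarz,

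$$\mathbb E\|N\|^2=\mathbb E\langle N,\Sigma^\sharp\rangle+\mathbb E\langle N,\Sigma^\flat\rangle\le C\eta p.$$

Let $\tilde S$ be the matrix of rounded values recorded in $U_\ell$, with zeros elsewhere. On $E_\ell$, the entries of $\Sigma$ are within $\eta\tau$ of those of $\tilde S$. The same is then true of the conditional mean $A_\ell$. Since $|E_\ell|\le\kappa^2p/\tau^2$, we get $\mathbb E\|A_\ell-\tilde S\|^2\le C\eta p$. The matrix $\tilde S$ is a function of $U_\ell$, so

$$R(U_\ell)-R(Y^n,U_\ell)\le C\,\mathbb E\|A_\ell-\mathbb E[A_\ell|U_\ell]\|^2\le C\eta p.$$

Lemma A.4 now gives

$$I(\theta;Y^n)\ge I(\theta;U_\ell)+nR(U_\ell)-C\eta np-Cp\sqrt n.$$

The diagonal entries alone give $\delta\ge1/(\kappa^2n)$, so $p\sqrt n\le C\eta np$. ∎

### A.6 Proof of Theorem 2.3

**Impossibility.** Suppose $c<c^*$. Then there are $\epsilon>0$ and $c''>c$ such that, for infinitely many $p$, some ensemble satisfies $\log M\ge\epsilon p\log p$ and $F/2\le\log M/(c''\log p)$. Under the uniform prior on it, Lemma A.1 gives $I(G;Y^n)\le nF/2$. Hence

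$$H(G|Y^n)\ge(1-c/c''-o(1))\,\epsilon p\log p.$$

Describing the number of errors and then listing them gives $H(G|\hat G)\le2(1+\mathbb E|\hat G\triangle G|)\log p$. So every estimator makes at least a constant times $p$ errors in expectation along this subsequence.

**Achievability.** Fix $c^*<c'<c$ and let $n'=\lceil c'\log p\rceil$. Take any finitely supported prior on $\mathcal G_p$, with $\theta=\Sigma$. All estimates below are uniform over priors.

First we check that Thm. 2.2 has error $o(p\log p)$. Truncate the series $\Sigma=\kappa^{-1}\sum_{a\ge0}(I-\Sigma^{-1}/\kappa)^a$ at order $k$. The truncation has at most $(d+1)^k$ nonzero entries per row. Thus, at sample size $n'$,

$$\delta\le(d+1)^k/n'+\kappa^2(1-\kappa^{-2})^{2k}$$

for every $k\ge1$, and so $\delta\to0$.

Next we claim that

$$H(G)\le n'\,\mathbb ED(\Sigma\|\mathbb E\Sigma)+o(p\log p). \tag{10}$$

For each graph in the support, choose a model with that graph, also in the support, that minimizes $D(\Sigma\|\mathbb E\Sigma)$. Order these minima as $\rho_1\le\rho_2\le\cdots$. The first $M$ chosen models form an ensemble. It has $F/2\le\rho_M$, because $F/2$ is the least average divergence from the ensemble to a single matrix.

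Fix $\epsilon>0$. For large $p$ we have $N_p(\epsilon)\le n'$, so $e^{-n'\rho_M}\le1/M$ whenever $M\ge p^{\epsilon p}$. There are at most $2^{p^2}$ graphs. The Gibbs variational inequality gives

$$H(G)-n'\,\mathbb ED(\Sigma\|\mathbb E\Sigma)\le\log\sum_Me^{-n'\rho_M}\le\log(p^{\epsilon p}+1+p^2).$$

Since $\epsilon$ is arbitrary, (10) follows.

Apply (10) to the conditional priors given any side information $U$. It gives

$$I(\theta;U)+n'R(U)\ge I(G;U)+H(G|U)-o(p\log p)=H(G)-o(p\log p).$$

By Thm. 2.2, $I(\theta;Y^{n'})\ge H(G)-o(p\log p)$.

For a bound in the other direction, let $U$ consist of $G$ and the nonzero entries of $\Sigma^{-1}$, rounded to multiples of $1/n$. Then $H(U)\le H(G)+O(p\log n)$ and $R(U)=O(p/n^2)$. Hence $I(\theta;Y^n)\le H(G)+o(p\log p)$. By Lemma A.1,

$$(n-n')R(Y^n)\le I(\theta;Y^n)-I(\theta;Y^{n'})+Cp\sqrt n=o(p\log p).$$

Thus $R(Y^n)=o(p)$. Inversion is Lipschitz on $\mathcal M$, so (1) gives $\mathbb E\|\mathbb E[\Sigma|Y^n]^{-1}-\Sigma^{-1}\|^2=o(p)$. Thresholding this estimate at $\lambda/2$ makes $o(p)$ edge errors in expectation.

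Finally, the set of graphs is finite, the loss is bounded, and the models have Lebesgue densities. In this setting the minimax risk equals the supremum of the Bayes risks over finitely supported priors [22]. It is therefore $o(p)$. ∎

### A.7 Proof of Theorem 3.1

Write $\gamma'=\gamma/(1+\alpha)$ and $\gamma''=\gamma/(1+2\alpha)$. A subscript $B$ denotes a principal submatrix.

**Few pairs are accepted.** Fix a small $\tau>0$. The graph of strong entries has bounded degree. Hence $O(p^r)$ sets $B$ of size at most $K$ induce exactly $r$ components in it.

Suppose $r\ge2$, and let $\mathcal C$ be the partition of $B$ into these components. Then $\|\Sigma_B-(\Sigma_B)_{\mathcal C}\|\le K\tau$. Also, $\operatorname{tr}\hat S_B\le C_K(1+D(\hat S_B\|\Sigma_B))$, where $C_K$ depends only on $K$ and $\kappa$. By (2), acceptance of $B$ implies

$$(r-1)\gamma''\le D\big(\hat S_B\|(\Sigma_B)_{\mathcal C}\big)\le(1+C_K\tau)D(\hat S_B\|\Sigma_B)+C_K\tau .$$

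By whitening, the law of $D(\hat S_B\|\Sigma_B)$ depends only on $|B|$ and $n_1$. The rate function of a standard Gaussian sample covariance is $D(\cdot\|I)$. Cramér's theorem therefore gives, for fixed $x>0$,

$$\mathbb P\big(D(\hat S_B\|\Sigma_B)\ge x\big)\le e^{-n_1x+o(n_1)}.$$

Now $n_1\gamma''\ge\frac{1+3\alpha}{1+2\alpha}\log p$. If $\tau$ is small enough, $B$ is accepted with probability at most $p^{-(r-1)}$ for large $p$. Summing over all $r$, including $r=1$, gives $\mathbb E|\hat E|=O(p)$.

**A good partition survives.** Let $f_x(\mathcal P)=TC_{\mathcal P}+x(p-|\mathcal P|)$, and let $\mathcal P'$ minimize $f_{\gamma'}$ among refinements of $\mathcal Q$. The common refinement of $\mathcal P_n$ and $\mathcal Q$ has at least $|\mathcal P_n|$ blocks. By (1) and (2), its total correlation is at most $TC_{\mathcal P_n}+C\epsilon p$. Hence

$$f_{\gamma'}(\mathcal P')\le f_{\gamma'}(\mathcal P_n)+C\epsilon p,\qquad f_\gamma(\mathcal P_n)\le f_\gamma(\mathcal P').$$

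Multiply the first inequality by $1+\alpha$ and add the second. The block counts cancel, leaving

$$TC_{\mathcal P'}\le TC_{\mathcal P_n}+C\epsilon p/\alpha.$$

Each nonsingleton block of $\mathcal P'$ has size at most $K$. It also has shared information at least $\gamma'$, since otherwise splitting it would decrease $f_{\gamma'}$. The margin $\gamma'-\gamma''$ is bounded below, so the block is accepted with probability $1-o(1)$, uniformly over blocks.

Split the rejected blocks into singletons to obtain $\mathcal P''$. Then $\mathbb E\,TC_{\mathcal P''}\le TC_{\mathcal P'}+o(p)$, and $\Omega''=(\Sigma_{\mathcal P''})^{-1}$ is feasible in step 4.

**The final fit.** Optimality of $\hat\Omega$ gives

$$D(\Sigma\|\hat\Sigma)-TC_{\mathcal P''}\le\tfrac12\langle\hat\Omega-\Omega'',\Sigma-\hat S'\rangle\le C\sqrt p\,\|(\Sigma-\hat S')_{\hat E}\|.$$

The second batch is independent of $\hat E$, and each entry of $\hat S'$ has variance at most $C/n_2$. The right side therefore has expectation at most $C\sqrt{p\,\mathbb E|\hat E|/n_2}=o(p)$. Combining the three parts proves the theorem. ∎
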